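# Most Probable Delay Constrained Paths with Arbitrary Tabulated Delays: Inapproximability and Relative-Error Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A most probable delay constrained path maximizes the probability that a sum of independent link delays stays within a bound $D$. Existing approximation guarantees either restrict the delay distributions or carry an additive error, which says nothing when the optimal probability $\mathrm{OPT}$ is small. We study relative error for arbitrary independent nonnegative integer delays, given as probability tables on $\{0,\dots,D\}$. Let $N$ be the input length. We first prove that approximation within $D^{1-\epsilon}$ is NP-hard for every fixed $\epsilon>0$, as is approximation within $N^c$ for some $c>0$. We then show that any constant slack removes this barrier: for fixed $\epsilon$, a path that meets the bound $(1+\epsilon)D$ with probability at least $(1-\epsilon)\mathrm{OPT}$ can be found in polynomial time. Our main result keeps the bound exact. It is a randomized polynomial time algorithm with ratio $2^{O(\log^9N)}$, valid even against the best adaptive routing policy. Its analysis rests on a decoupling theorem for point probabilities of dependent sums in finite abelian groups.

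**Index Terms**—Routing under uncertainty, on-time arrival, hardness of approximation, approximation algorithms, decoupling.

## 1 Introduction

A router seldom knows the current delay of a remote link. At best it knows a distribution. Given a delay bound $D$, the natural goal is then to select the path that is most likely to meet it. This is the *most probable delay constrained path* problem (MPDCP), studied by Guérin and Orda [7] and by Lorenz and Orda [12]. It is NP-hard [7], so the question is how well it can be approximated.

Much of the later work replaces the path delay by a normal variable, following Korkmaz and Krunz [9]. Two cases arise. In Case-1, some path has mean delay at most $D$, and the optimal probability is at least $1/2$. This case has a quasi-polynomial exact algorithm, due to Nikolova *et al.* [15], and fully polynomial approximation schemes, due to Nikolova [14] and Xiao *et al.* [17]. In Case-2, every path has mean delay above $D$. Xiao *et al.* [17] proved this case NP-hard and took up its approximation. Their study of Case-2 is our starting point.

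In Case-2, meeting the bound can be a rare event. The central limit theorem does not control the relative error of such probabilities, so one has to work with the distributions themselves. For arbitrary distributions, Li and Deshpande [10] and Li and Yuan [11] find a path that meets the bound $(1+\epsilon)D$ with probability at least $\mathrm{OPT}-\epsilon$. For the related stochastic knapsack problem, De [3] keeps the capacity exact for several families of distributions, again with additive error in the probability. An additive guarantee is empty when $\mathrm{OPT}\le\epsilon$.

We give guarantees that hold however small $\mathrm{OPT}$ is. Throughout, the delays are independent nonnegative integers, and their probabilities on $\{0,\dots,D\}$ are listed in an input of length $N$. No assumption is made on the shape of the distributions. We prove three results.

1. Approximation within $D^{1-\epsilon}$, or within $N^c$ for some $c>0$, is NP-hard (Theorem 3.1).
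2. For fixed $\epsilon>0$, a polynomial time algorithm finds a path that meets the bound $(1+\epsilon)D$ with probability at least $(1-\epsilon)\mathrm{OPT}$ (Theorem 4.1). This turns the additive error of [10], [11] for paths into a relative error.
3. A randomized polynomial time algorithm finds a path that meets the bound $D$ itself with probability at least $\mathrm{OPT}/2^{O(\log^9N)}$ (Theorem 5.2). We know of no earlier polynomial time algorithm with a subexponential ratio for this problem.

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio attainable with an exact bound lies between a polynomial and a quasi-polynomial in $N$.

The third algorithm is short. It computes the optimal *adaptive* policy, which may choose each link after seeing the earlier delays [6]. It simulates this policy once, conditioned on arriving on time, and outputs the links used. The difficulty is that these links were chosen to suit the simulated delays, and they need not suit fresh ones. We show that the resulting loss is at most quasi-polynomial.

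Several ingredients have precedents. Niknami and Samaranayake [13] use the optimal policy to guide an exact search for the best path. Sampling a branch of an optimal policy is a known way to bound adaptivity gaps in stochastic probing [8]. Comparing a dependent sum with a conditionally independent copy is the subject of decoupling [4]. The classical inequalities compare moments, or tails at different thresholds, whereas we need the probability of a single point. We also use Behrend's convexity argument [1], dissociated sets of characters as in Chang [2], exponential tilting [5], and the trimming of dynamic programs [16].

Section 2 fixes the model, and Section 3 proves the hardness result. Section 4 treats the relaxed bound, and Section 5 treats the exact bound. Section 6 lists what remains open.

## 2 Problem Definitions

Let $G(V,E)$ be a directed graph with $n$ nodes and $m$ links, and let $s\ne t$ be two nodes. Parallel links are allowed, since they can be subdivided using links of delay zero. The link delays $d(e)$ are independent nonnegative integer random variables. For a path $p$, put
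$$d(p)=\sum_{e\in p}d(e),\qquad \pi(D,p)=\Pr[d(p)\le D].$$

**Definition 2.1 (MPDCP):** The input consists of $G$, $s$, $t$, a positive integer $D$, and the rational numbers $f_e(x)=\Pr[d(e)=x]$ for all $e\in E$ and $0\le x\le D$. The task is to find a simple $s$–$t$ path maximizing $\pi(D,p)$. The maximum is denoted by $\mathrm{OPT}$. □

The probabilities are written as fractions in binary. Hence the input length $N$ is at least $n$, $m$ and $D$, and every nonzero $f_e(x)$ is at least $2^{-N}$. We assume $\mathrm{OPT}>0$, which one shortest path computation can test. A path has *ratio* $\alpha$ if $\pi(D,p)\ge\mathrm{OPT}/\alpha$.

Our algorithms work with walks, in which every traversal of a link draws a fresh independent delay. Deleting the cycles of a walk removes nonnegative terms from its delay. It therefore gives a simple path that meets every bound with at least the same probability. In the algorithms we add a loop of delay zero at $t$, so that every simple $s$–$t$ path extends to a walk of exactly $n-1$ links.

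An *$h$-hop policy* starts at $s$ and selects $h$ consecutive links, each as a function of the delays seen so far. It *succeeds* if it ends at $t$ with total delay at most $D$. For $0\le y\le D$, let $A_0(v,y)$ be $1$ if $v=t$ and $0$ otherwise, and let
$$A_i(v,y)=\max_{e=(v,v')}\ \sum_{x=0}^{y}f_e(x)\,A_{i-1}(v',y-x),\tag{2.1}$$
where an empty maximum is $0$. By induction, $A_h(s,D)$ is the largest success probability of an $h$-hop policy. In particular, $A_{n-1}(s,D)\ge\mathrm{OPT}$.

**Remark 2.1:** If the distributions are instead given as lists of rational values in binary, our running times are not polynomial as they stand. Rounding every delay down to a multiple of $\epsilon D/n$ gives a tabulated instance with bound $\lfloor n/\epsilon\rfloor$, and changes the delay of a simple path by at most $\epsilon D$. So Theorem 4.1 extends to such inputs. Theorem 5.2 extends with the bound relaxed to $(1+\epsilon)D$ and with $N$ replaced by a polynomial in $N/\epsilon$.

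**Remark 2.2:** For Case-2 of the normal model, [17, Theorem 5.1] states a ratio equal to the square root of the optimal hop count for the score $(D-\text{mean})/\text{standard deviation}$. That bound fails as stated. Take $D=1$ and two parallel links whose means and standard deviations are $(2,1)$ and $(3,\sigma)$, with $\sigma>2$. The algorithm there returns the first link, of score $-1$, while the second has score $-2/\sigma$. We do not use that result.

## 3 Computational Complexity

We first show how a delay bound can count the solutions of an equation.

**Lemma 3.1:** Let $G$ be acyclic, with exactly $h$ links on every $s$–$t$ path, and let each link $e$ carry a set $B_e\subseteq\{0,\dots,D\}$. Put $w=(D+1)^h$ and $\kappa=4^{-h}w^{-(h-1)D}$. Let $d(e)$ take each value $x\in B_e$ with probability $w^{x-D}/4$, and the value $2D+1$ otherwise. For a path $p=(e_1,\dots,e_h)$, let $\#(p)$ be the number of tuples in $B_{e_1}\times\dots\times B_{e_h}$ with sum $D$. Then every link has mean delay above $D$, and
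$$\kappa\,\#(p)\le\pi(D,p)\le\kappa\,(\#(p)+1).\tag{3.1}$$
□

PROOF. Since $w\ge2$, the values in $B_e$ have total probability at most $1/2$. So the distribution is well defined and its mean exceeds $D$. A tuple with sum $y$ has probability $\kappa w^{y-D}$. There are at most $w$ tuples, so those with $y<D$ contribute at most $\kappa$ together. ■

**Theorem 3.1:** For every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate MPDCP within $D^{1-\epsilon}$. For some absolute constant $c>0$, it is NP-hard to approximate it within $N^c$. Both statements hold for chains with at most two parallel links per hop in which every path has mean delay above $D$. □

PROOF. Zuckerman [18] proved that, for every $\epsilon'>0$, it is NP-hard to approximate the maximum clique of a $k$-vertex graph within $k^{1-\epsilon'}$. By complementation, the same holds for the maximum independent set. Let $H$ be a graph on $\{1,\dots,k\}$ with independence number $\alpha$. Put
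$$q=\lceil8/\epsilon\rceil,\quad L=k^q,\quad b=kL,\quad D=kqL^2b^q=q\,k^{q^2+3q+1}.$$

Call a sequence of $q^2$ vertices of $H$ a *word*. There are $L^q$ words, and we identify them with the vectors $a\in\{0,\dots,L-1\}^q$ by any efficiently computable bijection. Define
$$\phi(a)=\sum_{j=1}^qa_jb^{j-1}+\|a\|_2^2\,b^q .$$
Then $\phi$ is injective and $0\le k\phi(a)\le D$.

Suppose that $\phi(a^1)+\dots+\phi(a^k)=k\phi(a)$. The lowest $q$ digits in base $b$ produce no carries on either side. Hence $\sum_ia^i=ka$ and $\sum_i\|a^i\|_2^2=k\|a\|_2^2$, which give $\sum_i\|a^i-a\|_2^2=0$. Thus
$$\sum_{i=1}^k\phi(a^i)=k\phi(a)\iff a^1=\dots=a^k=a.\tag{3.2}$$

Build a chain $s=v_0,v_1,\dots,v_k,t$ with the following links and sets.

- An *out-link* from $v_{i-1}$ to $v_i$ carries $\phi(a)$ for every word $a$ that does not contain vertex $i$.
- An *in-link* from $v_{i-1}$ to $v_i$ carries $\phi(a)$ for every word $a$ that contains no neighbor of $i$.
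- The link from $v_k$ to $t$ carries $D-k\phi(a)$ for every word $a$.

Assign delays by Lemma 3.1. Since $h=k+1\le D$, the construction time and the input length are $D^{O(1)}$, with an absolute constant in the exponent. This is polynomial in $k$.

For a path $p$, let $U$ be the set of vertices whose in-link it uses. Let $I(p)$ consist of the vertices of $U$ that have no neighbor in $U$. This set is independent, and every independent set arises in this way. By (3.2), $\#(p)$ counts the words whose code is carried by all of the first $k$ links of $p$. These are exactly the words over $I(p)$, so $\#(p)=|I(p)|^{q^2}$.

Let $p$ have ratio $D^{1-\epsilon}$. Let $I$ be $I(p)$, or a single vertex if $I(p)$ is empty. By (3.1), $2|I|^{q^2}\ge\alpha^{q^2}/D^{1-\epsilon}$. Hence
$$\frac{\alpha}{|I|}\le 2k^{(1-\epsilon)(1+4/q)}\le2k^{1-\epsilon/2}.$$
For large $k$ this is at most $k^{1-\epsilon/3}$, which proves the first statement. The second follows by taking $\epsilon=1/2$, since $N\le D^{O(1)}$. ■

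## 4 A Relaxed Bound: A Relative-Error Approximation Scheme

This section shows that the hardness disappears when the bound may be exceeded by a fixed fraction. Let $\epsilon\le1/5$ be the reciprocal of an integer, and put $\gamma=\epsilon^3$ and $h=n-1$.

### 4.1 Estimating the Probability by a Few Tilts

Call a delay value $x$ *small* if $x\le\gamma D$, and *large* if $\gamma D<x\le D$. For $0<z\le1$, put
$$g_e(z)=\sum_{x\text{ small}}f_e(x)z^x,\qquad \mu_e(z)=\frac1{g_e(z)}\sum_{x\text{ small}}xf_e(x)z^x,$$
with $\mu_e(z)=0$ if $g_e(z)=0$.

A *pattern* $\omega$ of a walk $p=(e_1,e_2,\dots)$ consists of a set $J$ of at most $1/\gamma$ positions and a large value $x_i$ for each $i\in J$. We identify it with the event that these positions take these values and all other delays are small. Distinct patterns are disjoint events, and together they cover the event $d(p)\le D$. Define
$$Z_\omega(z)=\prod_{i\in J}f_{e_i}(x_i)z^{x_i}\prod_{i\notin J}g_{e_i}(z),\qquad M_\omega(z)=\sum_{i\in J}x_i+\sum_{i\notin J}\mu_{e_i}(z).$$
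Note that $Z_\omega(z)=\mathbb E[z^{d(p)}\mathbf 1_\omega]$.

**Lemma 4.1:** Every pattern satisfies $\Pr[\omega,\ d(p)\le D]\le z^{-D}Z_\omega(z)$. Suppose further that $M_\omega(z)\le(1+4\epsilon)D$, and that either $z=1$ or $M_\omega(z)\ge(1+\epsilon)D$. Then
$$\Pr[\omega,\ d(p)\le(1+5\epsilon)D]\ge(1-2\epsilon)\,z^{-D}Z_\omega(z).$$
□

PROOF. The first claim holds because $z^{d(p)-D}\ge1$ when $d(p)\le D$.

For the second, we may assume $Z_\omega(z)>0$. Consider the probability measure with density $z^{d(p)}\mathbf 1_\omega/Z_\omega(z)$. Under it, the delays are independent, those in $J$ are constant, and the others lie in $[0,\gamma D]$. So $d(p)$ has mean $M_\omega(z)$ and variance at most $\gamma DM_\omega(z)\le2\gamma D^2$.

By Chebyshev's inequality, the event $|d(p)-M_\omega(z)|\le\epsilon D$ has measure at least $1-2\epsilon$. On this event, $d(p)\le(1+5\epsilon)D$ and $z^{d(p)}\le z^D$. The density there is at most $z^D/Z_\omega(z)$, and the claim follows. ■

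The *grid* consists of the numbers $(1+1/(hD))^{-j}$ for $j=0,1,\dots$, ending with the first one that is at most $2^{-N}/h$. It has $O(hDN)$ points. Put $k=8/\epsilon$.

**Lemma 4.2:** For every walk $p$ of $h$ links, there are grid points $z_0=1,z_1,\dots,z_k$ with the following property. Every pattern with $\Pr[\omega,\ d(p)\le D]>0$ has an index $j$ such that $M_\omega(z_j)\le(1+3\epsilon)D$, and either $j=0$ or $M_\omega(z_j)\ge(1+2\epsilon)D$. □

PROOF. Let $\mu(z)=\sum_{i=1}^h\mu_{e_i}(z)$. The derivative of $\mu_e$ with respect to $\ln z$ is a variance, and lies in $[0,\gamma^2D^2]$. Also, every large value exceeds $\mu_e(z)$. Therefore
$$\mu(z)\le M_\omega(z),\qquad|M_\omega(z)-M_\omega(z')|\le|\mu(z)-\mu(z')|,\tag{4.1}$$
and $\mu$ changes by at most $\gamma^2D\le\epsilon D/4$ between consecutive grid points.

Divide $[0,2D)$ into $k$ intervals of length $\epsilon D/4$. Let $z_j$ be a grid point at which $\mu$ lies in the $j$th interval, or an arbitrary grid point if there is none.

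Take a pattern as in the statement. If $M_\omega(1)\le(1+3\epsilon)D$, use $j=0$. Otherwise, consider the last grid point $z$. For $i\notin J$, the tilted distribution of the small values of $e_i$ puts mass at most $2^Nz\le1/h$ outside its least value. The least total delay consistent with $\omega$ is at most $D$, so $M_\omega(z)\le(1+\gamma)D$.

It follows that $M_\omega$ is within $\epsilon D/4$ of $(1+5\epsilon/2)D$ at some grid point. By (4.1), the value of $\mu$ there lies in one of the $k$ intervals. The corresponding $z_j$ has the required property, again by (4.1). ■

### 4.2 The Approximation Scheme

Fix grid points $z_0=1,z_1,\dots,z_k$. Write $\lceil y\rceil_\beta$ for $y$ rounded up to a multiple of $\beta$. For a walk of at most $h$ links and a pattern $\omega$, put
$$\widetilde M_{\omega,j}=\sum_i\big\lceil\mu_{e_i}(z_j)\big\rceil_{\epsilon D/(2h)}+\sum_{i\in J}\big\lceil x_i-\mu_{e_i}(z_j)\big\rceil_{\epsilon\gamma D/2}.\tag{4.2}$$
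Then $M_\omega(z_j)\le\widetilde M_{\omega,j}\le M_\omega(z_j)+\epsilon D$.

Call $j$ *admissible* for $\omega$ if $\widetilde M_{\omega,j}\le(1+4\epsilon)D$, and either $j=0$ or $\widetilde M_{\omega,j}\ge(1+2\epsilon)D$. The *score* of the walk is
$$F(p)=\sum_\omega z_{j(\omega)}^{-D}\,Z_\omega(z_{j(\omega)}),$$
where the sum runs over the patterns that have an admissible index, and $j(\omega)$ is the least such index.

The score can be computed from a short summary of the walk.

- The *profile* of the walk lists the first sum in (4.2) for $j=0,\dots,k$.
- The *type* of a pattern lists $|J|$ and the second sum in (4.2) for $j=0,\dots,k$.
- The *table* of the walk has one entry for each type and each $j$, namely the sum of $Z_\omega(z_j)$ over the patterns of that type.

Two walks from $s$ are *similar* if they agree in length, end node and profile, and in the value of $\lfloor\log_{1+\epsilon/h}T\rfloor$ for every table entry $T$. A zero entry has value $-\infty$.

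---
**Algorithm 1** RelaxedBound$(G,f,s,t,D,\epsilon)$

**Input:** An instance of MPDCP and a precision $\epsilon$.
**Output:** A simple $s$–$t$ path.

1: **for** every choice of grid points $z_1,\dots,z_k$ **do**
2: &emsp; Let $\mathcal L_0$ contain only the empty walk at $s$.
3: &emsp; **for** $i:=1$ **to** $h$ **do**
4: &emsp;&emsp; Extend the walks of $\mathcal L_{i-1}$ by one link in all possible ways.
5: &emsp;&emsp; Form $\mathcal L_i$ by keeping one extension from each similarity class.
6: &emsp; **end for**
7: &emsp; Record the score of each walk of $\mathcal L_h$ that ends at $t$.
8: **end for**
9: **return** a walk of highest recorded score, with its cycles deleted.

---

**Theorem 4.1:** For fixed $\epsilon$ as above, Algorithm 1 runs in polynomial time and returns a path $p$ with
$$\pi((1+5\epsilon)D,p)\ge(1-3\epsilon)\,\mathrm{OPT}.$$
Consequently, for every fixed $\epsilon'\in(0,1)$, a path with $\pi((1+\epsilon')D,p)\ge(1-\epsilon')\mathrm{OPT}$ can be found in deterministic polynomial time. □

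PROOF. Appending a link $e$ adds to the profile a vector that depends only on $e$. It extends each pattern either by a small delay or by a large value $x$. This multiplies $Z_\omega(z_j)$ by $g_e(z_j)$ or by $f_e(x)z_j^x$, respectively. The new type is determined by the old type, the link and this choice, and extensions with $|J|>1/\gamma$ are dropped. So the table undergoes a nonnegative linear map that depends only on $e$. Moreover, the score is a nonnegative linear function of the table, with coefficients determined by the profile.

For fixed $\epsilon$, there are constantly many types and polynomially many profiles. Every nonzero table entry lies in $[2^{-N^{O(1)}},1]$ and has polynomial bit length. Hence there are polynomially many similarity classes. Line 1 also makes polynomially many choices, so the running time is polynomial.

An admissible index satisfies the hypotheses of Lemma 4.1. Since patterns are disjoint, every walk $p$ and every choice in Line 1 satisfy
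$$\pi((1+5\epsilon)D,p)\ge(1-2\epsilon)F(p).\tag{4.3}$$

Now let $p^{opt}$ be an optimal path, extended to $h$ links, and consider the grid points that Lemma 4.2 gives for it. The index supplied by that lemma is admissible. So the first claim of Lemma 4.1 yields $F(p^{opt})\ge\mathrm{OPT}$.

By induction on $i$, the list $\mathcal L_i$ contains a walk with the same end node and profile as the first $i$ links of $p^{opt}$, whose table is entrywise at least $(1+\epsilon/h)^{-i}$ times as large. Indeed, a nonnegative linear map preserves this inequality, and Line 5 loses at most one more factor $1+\epsilon/h$. Thus some recorded score is at least $(1-\epsilon)\mathrm{OPT}$. Inequality (4.3) completes the proof. ■

## 5 The Exact Bound: A Quasi-Polynomial Approximation Ratio

### 5.1 Decoupling at a Single Point

Let $\Gamma$ be a finite abelian group. Let $X_1,\dots,X_h$ be random elements of $\Gamma$ with an arbitrary joint distribution, and let $\nu_i$ be the conditional distribution of $X_i$ given $X_1,\dots,X_{i-1}$. For a sequence $\rho=(\rho_1,\dots,\rho_h)$ of distributions on $\Gamma$, write
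$$P[\rho]=(\rho_1*\dots*\rho_h)(X_1+\dots+X_h).$$
With the outcome $X_1,\dots,X_h$ held fixed, this is the probability that fresh independent samples from the $\rho_i$ reproduce its sum.

**Theorem 5.1:** Let $\ell=\lceil\log_2(16h|\Gamma|)\rceil$. With probability at least $3/4$,
$$P[\nu]\ge\exp(-C\ell^9),$$
where $C$ is an absolute constant. □

The proof conditions the $\nu_i$ until every character of $\Gamma$ either has large total variance or is nearly constant on each support. A small reweighting then aligns the phases of the characters of the second kind, and Fourier inversion gives the bound. We use the parameters
$$K=3\ell^2,\qquad R=12\ell^3,\qquad\delta=\frac1{14R}.$$
Note that $\ell\ge4$. We will use twice that the shorter arc between two points of the unit circle is at most $1.6$ times their distance.

**Cells.** For a distribution $\rho$ on $\Gamma$ and a character $\chi$, put
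$$\operatorname{Var}_\rho\chi=\mathbb E_\rho|\chi-\mathbb E_\rho\chi|^2=1-|\mathbb E_\rho\chi|^2 .$$
The *core* of $(\rho,\chi)$ is the set $\{x:|\chi(x)-\mathbb E_\rho\chi|\le\delta\}$. The *cells* of $(\rho,\chi)$ are the core and the singletons outside it.

For a list $\chi_1,\dots,\chi_r$ of characters, set $\rho_i^0=\nu_i$. Let $\rho_i^j$ be $\rho_i^{j-1}$ conditioned on the cell of $(\rho_i^{j-1},\chi_j)$ that contains $X_i$.

**Coordinates.** Let $y_i$ be the first element of the support of $\rho_i^r$, in a fixed order of $\Gamma$. For $x$ in this support, $|\chi_j(x-y_i)-1|\le2\delta$. So the principal argument of $\chi_j(x-y_i)$ is at most $3.2\delta$ in absolute value. Collect these $r$ arguments in a vector and subtract its mean under $\rho_i^r$. Call the result $\eta_i(x)\in\mathbb R^r$. For $x,y$ in the support,
$$\mathbb E_{\rho_i^r}\eta_i=0,\qquad\|\eta_i(x)\|_\infty\le7\delta,\qquad\chi_j(x-y)=\exp\big(\mathbf i(\eta_{ij}(x)-\eta_{ij}(y))\big).\tag{5.1}$$
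Finally, put
$$M=\sum_i\eta_i(X_i),\qquad S_i=\mathbb E_{\rho_i^r}\,\eta_i\eta_i^{\mathsf T},\qquad S=\sum_iS_i .$$

The list that we eventually use depends on the whole outcome. We therefore need estimates that hold for all short lists at once.

**Lemma 5.1:** With probability at least $3/4$, all of the following hold.

1) $\nu_i(X_i)\ge2^{-\ell}$ for every $i$.
2) For every list of length $1\le r\le\ell$, the number of indices $i$ with $X_i$ outside the core of $(\rho_i^{r-1},\chi_r)$ is at most $K+2\sum_i\beta_i$. Here $\beta_i$ is the mass of $\rho_i^{r-1}$ outside that core.
3) For every list of length $r\le\ell$ and every $u\in\mathbb R^r$ with $\|u\|_1\le R$, we have $\langle u,M\rangle\le u^{\mathsf T}Su+K$. □

PROOF. Property 1) fails with probability at most $h|\Gamma|2^{-\ell}\le1/16$.

Fix a list and an index $j$. Given $X_1,\dots,X_{i-1}$ and the first $j$ cells containing $X_i$, the distribution of $X_i$ is $\rho_i^j$. Suppose that, for each $i$, this information determines a function $\psi_i\ge0$ with $\mathbb E_{\rho_i^j}\psi_i\le1$. Successive conditioning then gives
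$$\mathbb E\prod_i\psi_i(X_i)\le1.\tag{5.2}$$
The number of lists of length at most $\ell$ is at most $(2|\Gamma|)^\ell\le2^{\ell^2}$.

For 2), take $j=r-1$. Let $\psi_i$ equal $\exp(-2\beta_i)$ on the core and $\exp(1-2\beta_i)$ outside it. Its mean is at most $(1+2\beta_i)\exp(-2\beta_i)\le1$. By (5.2), Markov's inequality and a union bound, property 2) fails with probability at most $2^{\ell^2}\exp(-K)\le1/16$.

For 3), take $j=r$ and first fix $u$. By (5.1), $|\langle u,\eta_i\rangle|\le1/2$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, the function $\psi_i=\exp(\langle u,\eta_i\rangle-u^{\mathsf T}S_iu)$ has mean at most $1$. So
$$\Pr\big[\langle u,M\rangle-u^{\mathsf T}Su>K-1\big]\le\exp(1-K).$$
Apply this to all $u$ in the ball whose coordinates are multiples of $R/(h\ell)$. There are at most $(2h\ell+1)^\ell\le2^{2\ell^2}$ of them per list. The total failure probability is at most $2^{3\ell^2}\exp(1-K)\le1/16$.

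Round an arbitrary $u$ in the ball toward zero to such a point $u'$. Then $\|u-u'\|_1\le R/h$, so $|\langle u-u',\eta_i\rangle|\le1/(2h)$, while $|\langle u+u',\eta_i\rangle|\le1$. Hence rounding changes each of $\langle u,M\rangle$ and $u^{\mathsf T}Su$ by at most $1/2$. This proves 3). ■

From now on, fix an outcome with these three properties.

**Lemma 5.2:** There is a list of length $r\le\ell$ such that the distributions $\rho_i=\rho_i^r$ have the following properties.

1) Every character $\chi$ with $\sum_i\operatorname{Var}_{\rho_i}\chi\le4\ell$ equals $\prod_j\chi_j^{c_j}$ for some $c\in\{-1,0,1\}^r$.
2) $P[\nu]\ge\exp(-O(\ell^9))\,P[\rho]$. □

PROOF. Start with the empty list. While some character violates 1) for the current list, append it. The products over the $2^r$ subsets of the list remain distinct. Otherwise, the last character on which two subsets with equal products differ would be a $\{-1,0,1\}$-combination of earlier ones. Thus $2^r\le|\Gamma|$, and the process stops with $r\le\ell$.

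Consider the step that appends $\chi_j$. Let $\beta_i$ be the mass of $\rho_i^{j-1}$ outside the core. By Chebyshev's inequality,
$$Q:=\sum_i\beta_i\le4\ell/\delta^2=O(\ell^7).$$
We bound the $\rho_i^{j-1}$-mass of the cell containing $X_i$. If $X_i$ is in the core and $\beta_i\le1/2$, this mass is $1-\beta_i\ge\exp(-2\beta_i)$.

At most $2Q$ indices have $\beta_i>1/2$. By Lemma 5.1, at most $2Q+K$ indices have $X_i$ outside the core. For each of these exceptional indices, the mass is at least $\rho_i^{j-1}(X_i)\ge\nu_i(X_i)\ge2^{-\ell}$. The product of the $h$ masses is therefore at least
$$\exp\big(-2Q-\ell(4Q+K)\big)=\exp(-O(\ell^8)).$$

Pointwise, $\rho_i^{j-1}$ is at least the mass of the cell times $\rho_i^j$. So $P[\rho^{j-1}]\ge\exp(-O(\ell^8))P[\rho^j]$. Multiplying over at most $\ell$ steps proves 2). ■

**Lemma 5.3:** For the list of Lemma 5.2, $P[\rho]\ge\exp(-4K)/(4|\Gamma|^2)$. □

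PROOF. *Reweighting.* Let $u$ maximize $\langle u,M\rangle-\frac12u^{\mathsf T}Su$ subject to $\|u\|_1\le R$. By first-order optimality, $u$ also maximizes the linear function $u'\mapsto\langle u',M-Su\rangle$ on this ball. Hence
$$\langle u,M\rangle=u^{\mathsf T}Su+R\,\|M-Su\|_\infty .$$
Property 3) of Lemma 5.1, applied to $u/2$, now gives $u^{\mathsf T}Su+2R\|M-Su\|_\infty\le4K$. Therefore
$$u^{\mathsf T}Su\le4K,\qquad\|M-Su\|_\infty\le\frac{2K}R=\frac1{2\ell}.\tag{5.3}$$
If $r=0$, all vectors are empty and (5.3) is trivial.

Put $\tau_i(x)=\rho_i(x)(1+\langle u,\eta_i(x)\rangle)$. By (5.1), $\tau_i$ is a probability distribution and $\frac12\rho_i\le\tau_i\le\frac32\rho_i$. A variance is the minimum mean squared distance to a constant, so
$$\tfrac12\operatorname{Var}_{\rho_i}\chi\le\operatorname{Var}_{\tau_i}\chi\le\tfrac32\operatorname{Var}_{\rho_i}\chi .\tag{5.4}$$
Let $Y_i\sim\tau_i$ be independent. Then $\sum_i\mathbb E\,\eta_i(Y_i)=Su$. Fourier inversion gives
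$$P[\tau]=\frac1{|\Gamma|}\sum_\chi\Phi(\chi),\qquad\Phi(\chi)=\prod_i\mathbb E\,\chi(Y_i-X_i).\tag{5.5}$$

*Characters of large variance.* If $\sum_i\operatorname{Var}_{\rho_i}\chi>4\ell$, then by (5.4),
$$|\Phi(\chi)|=\prod_i(1-\operatorname{Var}_{\tau_i}\chi)^{1/2}\le\exp(-\ell)\le\frac1{16|\Gamma|}.$$

*Characters of small variance.* Every other character equals $\prod_j\chi_j^{c_j}$ with $c\in\{-1,0,1\}^r$. Put $\xi_i=\langle c,\eta_i(Y_i)-\mathbb E\,\eta_i(Y_i)\rangle$. Then $\mathbb E\xi_i=0$ and $|\xi_i|\le b$, where $b=14\delta\ell=1/(12\ell^2)$. By (5.1),
$$\Phi(\chi)=\exp\big(\mathbf i\langle c,Su-M\rangle\big)\prod_i\mathbb E\exp(\mathbf i\xi_i).$$
By (5.3), the first factor has argument at most $1/2$ in absolute value.

The real part of $\mathbb E\exp(\mathbf i\xi_i)$ is at least $1/2$. Its imaginary part is $\mathbb E(\sin\xi_i-\xi_i)$, of absolute value at most $b\,\mathbb E\xi_i^2/6$. So its argument is at most $b\,\mathbb E\xi_i^2/3$ in absolute value. If $\xi_i'$ is an independent copy of $\xi_i$, then
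$$\mathbb E\xi_i^2=\tfrac12\mathbb E(\xi_i-\xi_i')^2\le\tfrac{1.6^2}2\,\mathbb E\big|\exp(\mathbf i\xi_i)-\exp(\mathbf i\xi_i')\big|^2=1.6^2\operatorname{Var}_{\tau_i}\chi\le4\operatorname{Var}_{\rho_i}\chi .$$
These $h$ arguments therefore total at most $16b\ell/3\le1/2$ in absolute value. Hence $|\arg\Phi(\chi)|\le1$, and $\operatorname{Re}\Phi(\chi)\ge0$.

*Conclusion.* The trivial character contributes $1$ to the sum in (5.5). The two estimates above thus give $P[\tau]\ge1/(2|\Gamma|)$. The density of $\prod_i\tau_i$ with respect to $\prod_i\rho_i$ has second moment $\prod_i(1+u^{\mathsf T}S_iu)$, which is at most $\exp(4K)$ by (5.3). The Cauchy–Schwarz inequality gives $P[\tau]^2\le\exp(4K)P[\rho]$, and the lemma follows. ■

PROOF OF THEOREM 5.1. The properties in Lemma 5.1 hold with probability at least $3/4$. When they hold, Lemmas 5.2 and 5.3 give $P[\nu]\ge\exp(-O(\ell^9))$. ■

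### 5.2 The Approximation Algorithm

---
**Algorithm 2** ExactBound$(G,f,s,t,D,h)$

**Input:** An instance of MPDCP and a hop count $h$ with $A_h(s,D)>0$.
**Output:** A simple $s$–$t$ path.

1: Compute $A_i(v,y)$ for all $i\le h$, $v\in V$ and $y\le D$ by (2.1).
2: $v_0:=s$; $y_0:=D$.
3: **for** $i:=1$ **to** $h$ **do**
4: &emsp; Let $e_i=(v_{i-1},v_i)$ be the first link attaining $A_{h-i+1}(v_{i-1},y_{i-1})$.
5: &emsp; Draw $x_i\in\{0,\dots,y_{i-1}\}$ from the distribution
$$q_i(x)=\frac{f_{e_i}(x)\,A_{h-i}(v_i,y_{i-1}-x)}{A_{h-i+1}(v_{i-1},y_{i-1})}.$$
6: &emsp; $y_i:=y_{i-1}-x_i$.
7: **end for**
8: **return** the walk $(e_1,\dots,e_h)$, with its cycles deleted.

---

**Theorem 5.2:** Let $A=A_h(s,D)>0$ and $\Lambda=\lceil\ln(4/A)\rceil$. Algorithm 2 runs in expected time polynomial in $N$ and $h$. With probability at least $1/2$, it returns a path $p$ with
$$\pi(D,p)\ge A\cdot2^{-O(\log^9(hD\Lambda))}.\tag{5.6}$$
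For $h=n-1$, this implies $\pi(D,p)\ge\mathrm{OPT}\cdot2^{-O(\log^9N)}$. □

PROOF. Line 1 uses $O(hmD^2)$ arithmetic operations, apart from initialization. The input probabilities have a common denominator of at most $2^N$, so all numbers have $O(hN)$ bits. Line 5 can be carried out exactly in expected polynomial time.

Put $U_i=A_{h-i}(v_i,y_i)$. All the $U_i$ are positive, with $U_0=A$ and $U_h=1$. In particular, the walk ends at $t$. The product of the $q_i(x_i)$ telescopes to $\prod_if_{e_i}(x_i)/A$. So the algorithm samples a run of the optimal policy conditioned on success.

Call a run *good* if $U_i\ge A/4$ for all $i$. In an unconditioned run, $U_i$ is the conditional probability of success after $i$ steps. By stopping at the first $i$ with $U_i<A/4$, we see that a run succeeds without being good with probability at most $A/4$. Hence the sampled run is good with probability at least $3/4$.

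For $x$ in the support of $q_i$, put
$$w_i(x)=\ln\frac{f_{e_i}(x)}{q_i(x)}=\ln\frac{U_{i-1}}{A_{h-i}(v_i,y_{i-1}-x)}.$$
Then $\sum_iw_i(x_i)=\ln A$. Let $k_i(x)$ be $\lfloor h\,w_i(x)\rfloor$, clipped to the interval $[-h\Lambda,h\Lambda]$. In a good run, $w_i(x)\ge\ln U_{i-1}\ge-\Lambda$ for every $x$ in the support, and $w_i(x_i)\le-\ln U_i\le\Lambda$. Therefore a good run satisfies
$$k_i(x)\le h\,w_i(x),\qquad k_i(x_i)\ge h\,w_i(x_i)-1 .\tag{5.7}$$

Apply Theorem 5.1 to
$$\Gamma=\mathbb Z_{hD+1}\times\mathbb Z_{2h^2\Lambda+1},\qquad X_i=(x_i,k_i(x_i)).$$
The elements $X_1,\dots,X_{i-1}$ determine $x_1,\dots,x_{i-1}$, and hence $e_i$, $q_i$ and $k_i$. So $\nu_i$ is the image of $q_i$ under the injection $x\mapsto(x,k_i(x))$. Also, $\ell=O(\log(hD\Lambda))$. With probability at least $1/2$, the run is good and $P[\nu]\ge\exp(-C\ell^9)$. Fix such a run.

Let $\mathcal T$ be the set of tuples $(x_1',\dots,x_h')$, with $x_i'$ in the support of $q_i$, such that
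$$\sum_ix_i'=\sum_ix_i,\qquad\sum_ik_i(x_i')=\sum_ik_i(x_i).$$
The moduli are large enough that these integer equations are equivalent to equality of the sums in $\Gamma$. Thus $P[\nu]=\sum_{\mathcal T}\prod_iq_i(x_i')$. Every tuple of $\mathcal T$ has sum at most $D$, and by (5.7),
$$\sum_iw_i(x_i')\ge\frac1h\sum_ik_i(x_i)\ge\ln A-1 .$$
The returned path therefore satisfies
$$\pi(D,p)\ge\sum_{\mathcal T}\prod_if_{e_i}(x_i')=\sum_{\mathcal T}\prod_iq_i(x_i')\exp(w_i(x_i'))\ge A\exp(-1)\,P[\nu].$$
This proves (5.6). For $h=n-1$ we have $A\ge\mathrm{OPT}\ge2^{-nN}$, so $hD\Lambda\le N^{O(1)}$. ■

**Remark 5.1:** The value $\pi(D,p)$ can be computed exactly by convolution. Keeping the best of $k$ runs therefore lowers the failure probability to $2^{-k}$. If $\mathrm{OPT}\le2^{-\log^{10}N}$, the guarantee implies $\pi(D,p)\ge\mathrm{OPT}^{1+o(1)}$.

### 5.3 A Limit on Comparison with Adaptive Policies

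The exponent $9$ in (5.6) cannot be replaced by any constant below $2$.

**Theorem 5.3:** There are acyclic instances, with $\lambda=\log(hD\Lambda)$ arbitrarily large, for which $A_h(s,D)/\mathrm{OPT}\ge2^{\Omega(\lambda^2/\log\lambda)}$. □

PROOF. Let $k\ge2$ and $r=6k$, and consider vectors in $\{0,\dots,r\}^r$. Fix $j\le k$ and vectors $g_1,\dots,g_{j-1}$. Each of the $j$ quantities
$$\|a\|_2^2,\ \langle a,g_1\rangle,\ \dots,\ \langle a,g_{j-1}\rangle$$
takes at most $(r+1)^3$ values. So all of them are constant on some set $B(g_1,\dots,g_{j-1})$ of at least $(r+1)^{3k}$ vectors $a$. Read vectors as integers in base $kr+1$, so that sums of $k$ vectors have no carries. Let $D=(kr+1)^r$.

Build a tree whose root $s$ is the empty sequence. For $j\le k$, node $(g_1,\dots,g_{j-1})$ has one outgoing link, carrying the set $B(g_1,\dots,g_{j-1})$. For each $g_j$ in this set, a link carrying $\{0\}$ leads from the head of that link to the node $(g_1,\dots,g_j)$. Each node $(g_1,\dots,g_k)$ has a link to $t$ carrying $\{D-\sum_jg_j\}$. Assign delays by Lemma 3.1, with $h=2k+1$.

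We claim that $\#(p)=1$ for every path $p$. Let $p$ pass through $(g_1,\dots,g_k)$, and suppose that $\sum_ia_i=\sum_ig_i$ with $a_i\in B(g_1,\dots,g_{i-1})$. Suppose that $j$ is the first index with $a_j\ne g_j$. For $i>j$, the construction gives $\langle a_i-g_i,g_j\rangle=0$. Hence $\langle a_j-g_j,g_j\rangle=0$. Together with $\|a_j\|_2=\|g_j\|_2$, this forces $a_j=g_j$, a contradiction. The claim follows, and (3.1) gives $\mathrm{OPT}\le2\kappa$.

A policy can observe the delay $g_j$ and then take the link labeled by $g_j$. Every sequence $(g_1,\dots,g_k)$ in the tree then gives a successful run of probability $\kappa$. So $A_h(s,D)\ge\kappa(r+1)^{3k^2}$, and the ratio is $2^{\Omega(k^2\log k)}$. Finally, $\Lambda=O(h^2D\log D)$, so $\lambda=\Theta(k\log k)$. ■

These graphs have at least $(r+1)^{3k^2}$ nodes. Theorem 5.3 therefore does not rule out a ratio that is polynomial in $N$.

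## 6 Conclusions

For independent delays given by arbitrary probability tables, the approximability of MPDCP depends on whether the delay bound is exact. Any constant relaxation of the bound permits a polynomial time approximation scheme with relative error. With the exact bound, some polynomial ratio is NP-hard to achieve, while a quasi-polynomial ratio is attained by one conditioned simulation of the optimal adaptive policy.

Two questions remain open. The first is whether a ratio polynomial in $N$ is attainable for the exact bound. The second is whether the quasi-polynomial ratio can be attained in polynomial time, with no relaxation, when the delay values are written in binary.
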